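\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A Derivative-Free Proof of Perfect Fairness\\ in Private Selection Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scores from a learned model are often used to fill a limited number of positions, and the outcome can both disadvantage a social group and disclose personal data. Khalili, Zhang, Abroshan, and Sojoudi showed that the exponential mechanism can address the two problems together. If qualified members of one group have the higher mean score, but are less likely to be chosen by the top-score rule, then the mechanism satisfies equal opportunity exactly at some positive privacy parameter. In this work, we give a simpler proof of their theorem. We change the score of a single applicant and compare that applicant's odds of selection before and after the change. The resulting one-line inequality replaces all the differentiation and subset counting in the original proofs, and it is the same for any number of positions. It also yields a lower bound on the fair privacy parameter that does not depend on the size of the pool.
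\end{abstract}

\section{Introduction}

An employer or a college usually has fewer positions than applicants, and may rank the applicants with a pre-trained model. Two concerns arise. Qualified people from different groups may have different chances of acceptance, which violates \textit{equal opportunity} \cite{hardt}. The list of accepted people also carries information about their data, and \textit{differential privacy} \cite{dwork} is the standard way to limit this leakage.

Khalili, Zhang, Abroshan, and Sojoudi \cite{khalili} found conditions under which the exponential mechanism \cite{mcsherry} is differentially private and \textit{perfectly} fair while still making use of the scores. In this paper, we reprove their main theorem, with the same hypotheses and conclusion, from one observation: adding $d$ to an applicant's score multiplies that applicant's odds of selection by $e^{\epsilon d/2}$, where $\epsilon$ is the privacy parameter. The other scores, the number of applicants, and the number of positions do not enter this factor.

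\textbf{Related work.} The closest work is \cite{khalili}, which contains the only proof of the theorem known to us. That proof shows that the fairness gap has opposite signs for small and large $\epsilon$, and applies the intermediate value theorem. The sign for large $\epsilon$ comes from convergence to the top-score rule. We keep this outline and this limit, and both are due to \cite{khalili}. The computational part of that proof is the sign for small $\epsilon$, and this is the part we replace. For one position, \cite{khalili} differentiates the selection probability by the quotient rule and evaluates two conditional expectations of the result at zero. For several positions, it needs a second calculation, involving a double sum over subsets and a count with binomial coefficients.

The odds property that we use is classical. The mechanism draws a subset with probability proportional to a product of individual weights, a design known as rejective or maximum-entropy sampling \cite{hajek,chen}, in which a unit's odds of inclusion are proportional to its weight. Comparing weights on two databases that differ in one entry is also how McSherry and Talwar \cite{mcsherry} prove privacy. Our lower bound adapts the reasoning behind almost stochastic dominance, due to Leshno and Levy \cite{leshno}, which weighs gains against losses when marginal utilities have a bounded ratio.

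Cummings \textit{et al.} \cite{cummings} prove that exact fairness and differential privacy are incompatible for learning nontrivial classifiers. In selection problems, \cite{sequential} treats sequential arrivals under a different fairness notion, and the abstract of \cite{laplace} announces a fairness condition for the Laplace mechanism. Goldberg \textit{et al.} \cite{goldberg} bound the response of selection probabilities to score changes, with stability as the goal.

\textbf{Main contributions.}
\begin{itemize}
\item We prove the main theorem of \cite{khalili} (Theorem 1 there) and its version for several positions (Theorem 5 there) by a single short argument. It computes no derivative, counts no subsets, and invokes no result of \cite{khalili}.
\item We deduce from the same inequality that a positive privacy parameter can be perfectly fair only if it exceeds four times the gap between the mean scores.
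\item We show that the argument also covers other score functions and demographic parity (Theorems 6 and 7 there).
\end{itemize}
Section \ref{sec:model} recalls the model. Sections \ref{sec:analysis} and \ref{sec:several} state the results for one and for several positions. Section \ref{sec:example} gives an example, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Model}\label{sec:model}

We use the model of \cite{khalili}. There are $n$ applicants, described by i.i.d.\ tuples $(X_i,A_i,Y_i)$. Here $X_i$ is the feature vector, $A_i\in\{0,1\}$ is the protected attribute, and $Y_i\in\{0,1\}$ equals $1$ when applicant $i$ is qualified. Each group contains qualified applicants with positive probability. A fixed model $r(\cdot)$ assigns the qualification score $R_i=r(X_i)$, which lies in a finite subset of $[0,1]$. The decision-maker accepts a set $\mathcal G$ of $m$ applicants, where $1\le m\le n$.

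\subsection{Differential privacy}

\begin{definition}[Differential privacy \cite{dwork}]
A randomized algorithm is $\epsilon$-differentially private if replacing one entry of the database $(X_1,\ldots,X_n)$ multiplies the probability of any set of outputs by at most $e^{\epsilon}$.
\end{definition}

\subsection{Selection by the exponential mechanism}

For $\epsilon\ge0$, algorithm $\mathscr B_\epsilon$ outputs each $m$-element set $\mathcal G$ with probability proportional to its \textit{weight}
\[
\exp\Big\{\frac{\epsilon}{2}\sum_{j\in\mathcal G}R_j\Big\}.
\]
It is $\epsilon$-differentially private \cite{mcsherry}. The non-private algorithm $\mathscr B$ chooses uniformly among the $m$-element sets with the largest total score. Let $W_i$ be the probability, given the scores, that $\mathscr B$ selects applicant $i$.

When $m=1$, we write $\mathscr A_\epsilon$, $\mathscr A$, and $Z_i$ in place of $\mathscr B_\epsilon$, $\mathscr B$, and $W_i$. Thus $Z_i=1/k$ if $i$ is one of exactly $k$ applicants with the top score, and $Z_i=0$ if $i$ does not have the top score.

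\subsection{Fairness metric}

\begin{definition}[Fairness metric \cite{hardt,khalili}]
The fairness gap of a selection algorithm is
\[
\Pr\{i\text{ is selected}\mid A_i=0,Y_i=1\}-\Pr\{i\text{ is selected}\mid A_i=1,Y_i=1\}.
\]
The algorithm is perfectly fair if its gap is zero.
\end{definition}

We denote the gap of $\mathscr B_\epsilon$ by $\gamma(\epsilon)$ and the gap of $\mathscr B$ by $\gamma_\infty$. By symmetry, neither depends on $i$.

\section{Analysis}\label{sec:analysis}

At $\epsilon=0$ the mechanism is a uniform lottery, which is fair only because it ignores the scores. The main theorem of \cite{khalili} provides a fair parameter that is positive. Let $a\in\{0,1\}$ and $\neg a=1-a$.

\begin{theorem}[{\cite[Theorem 1]{khalili}}]\label{thm:one}
Let $m=1$, and suppose that
\begin{enumerate}
\item[(1)] $E\{Z_i\mid A_i=a,Y_i=1\}<E\{Z_i\mid A_i=\neg a,Y_i=1\}$,
\item[(2)] $E\{R_i\mid A_i=a,Y_i=1\}>E\{R_i\mid A_i=\neg a,Y_i=1\}$.
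\end{enumerate}
Then $\mathscr A_{\epsilon_o}$ is perfectly fair for some $\epsilon_o>0$.
\end{theorem}

The proof lets a qualified member of each group face the same competitors. If their scores are $U$ and $V$, and their chances of selection are $p$ and $q$, then a comparison of odds gives
\[
p-q\ \ge\ \frac{\epsilon}{2}\,(U-V)\,q(1-p).
\]
Near the uniform lottery, $q(1-p)$ is almost a positive constant, so the group with the higher mean score is ahead. By condition (1), this group is behind near the top-score rule. The two groups are therefore level somewhere in between.

\section{Choosing several applicants}\label{sec:several}

The inequality above does not involve $n$ or $m$, so several positions require no further argument.

\begin{theorem}[{\cite[Theorem 5]{khalili}}]\label{thm:many}
Let $m\ge1$, and suppose that
\begin{enumerate}
\item[(1)] $E\{W_i\mid A_i=a,Y_i=1\}<E\{W_i\mid A_i=\neg a,Y_i=1\}$,
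\item[(2)] $E\{R_i\mid A_i=a,Y_i=1\}>E\{R_i\mid A_i=\neg a,Y_i=1\}$.
\end{enumerate}
Then $\mathscr B_{\epsilon_o}$ is perfectly fair for some $\epsilon_o>0$.
\end{theorem}

Here $W_i$ is the selection probability under $\mathscr B$, as in the text and the proof of \cite{khalili}.\footnote{The displayed formula for $W_i$ in \cite{khalili} has a slip in the presence of ties. Its numerator is $1$, and it should be the number of optimal sets that contain $i$. For instance, $W_i=m/n$ when all scores are equal. The case $m=1$ is unaffected.}

The derivative $\gamma'(0)$ by itself does not say how long group $a$ stays ahead. Our inequality holds for every $\epsilon$, and it gives an explicit range. This supplement is not needed for Theorems \ref{thm:one} and \ref{thm:many}.

\begin{theorem}\label{thm:bound}
Let $1\le m<n$, and suppose that
\[
\delta=E\{R_i\mid A_i=a,Y_i=1\}-E\{R_i\mid A_i=\neg a,Y_i=1\}>0.
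\]
For $0<\epsilon\le4\delta$, algorithm $\mathscr B_\epsilon$ selects a qualified applicant of group $a$ with strictly higher probability than one of group $\neg a$. In particular, $\epsilon_o>4\delta$ in Theorems \ref{thm:one} and \ref{thm:many}.
\end{theorem}

A gap in mean scores thus limits the privacy that a perfectly fair exponential mechanism with $\epsilon>0$ can offer, whatever the size of the pool. We do not claim that the constant $4$ is optimal.

\section{Numerical Example}\label{sec:example}

Let $n=2$ and $m=1$. Qualified members of group $0$ form $15\%$ of the population, and score $1$ with probability $2/3$ and $0$ otherwise. Qualified members of group $1$ form $10\%$ and always score $1/2$. Everyone else scores $0$. Among qualified applicants, the mean scores are $2/3>1/2$, while the chances of selection under $\mathscr A$ are $23/30<17/20$. Hence Theorem \ref{thm:one} applies with $a=0$.

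Under $\mathscr A_\epsilon$, score $x$ beats score $y$ with probability $\frac12+\frac12\tanh(\epsilon(x-y)/4)$. Averaging, with $s=\tanh(\epsilon/8)$, gives
\[
\gamma(\epsilon)=\frac{s(1-2s^2)}{6(1+s^2)}.
\]
The only positive fair parameter is $\epsilon_o=8\ln(1+\sqrt2)\approx7.05$.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the perfect fairness theorem of Khalili \textit{et al.} Working with odds cancels the normalizing sum of the exponential mechanism, which is the source of the calculations in the original proofs. One inequality then handles any number of positions, and it also bounds the fair privacy parameter from below.

\section*{Appendix}

\subsection*{Proofs}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:one} and \ref{thm:many}}]
Label the groups so that $a=0$. Condition (1) says that $\gamma_\infty<0$, which forces $m<n$. Let $U$ and $V$ be the scores of random qualified members of groups $0$ and $1$, independent of each other and of $(R_j)_{j\ne i}$. Given all these scores, let $p$ and $q$ be the probabilities that $\mathscr B_\epsilon$ selects $i$ when $R_i$ is set to $U$ and to $V$, respectively. Since the applicants are independent, $\gamma(\epsilon)=E\{p-q\}$.

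Replacing $V$ by $U$ multiplies the weight of each set containing $i$ by $e^{\epsilon(U-V)/2}$ and changes no other weight. The odds of selecting $i$ are multiplied by the same factor, that is, $p(1-q)=e^{\epsilon(U-V)/2}q(1-p)$. Subtracting $q(1-p)$ and using $e^x-1\ge x$, we get
\begin{equation}\tag{$*$}\label{eq:key}
p-q=\big(e^{\epsilon(U-V)/2}-1\big)\,q(1-p)\ \ge\ \frac{\epsilon}{2}\,(U-V)\,q(1-p).
\end{equation}

All expectations here are finite sums of continuous functions of $\epsilon$. At $\epsilon=0$ the selection is uniform, so $q(1-p)$ is a positive constant, and $E\{(U-V)q(1-p)\}>0$ by condition (2). This expectation stays positive for small $\epsilon>0$, and there \eqref{eq:key} gives $\gamma(\epsilon)>0$. The sets of largest total score have equal weights, and the ratio of any other weight to theirs tends to $0$ as $\epsilon\to\infty$. Hence $\gamma(\epsilon)\to\gamma_\infty<0$. By the intermediate value theorem, $\gamma$ has a positive zero.
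\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bound}}]
Take $a=0$ and keep the notation above. The derivation of \eqref{eq:key} requires only $1\le m<n$. Put $\alpha=E\{\max(U-V,0)\}$ and $\beta=E\{\max(V-U,0)\}$. Then $\alpha-\beta=\delta$ and $\alpha+\beta\le1$, so for $0<\epsilon\le4\delta$,
\[
\frac{\beta}{\alpha}\le\frac{1-\delta}{1+\delta}<e^{-2\delta}\le e^{-\epsilon/2}.
\]
Fix the other applicants' scores, and let $\pi(x)$ be the probability of selecting $i$ when its score is $x$. Thus $p=\pi(U)$ and $q=\pi(V)$. Let $c=\pi(0)(1-\pi(1))>0$. By the odds identity, $\pi$ is increasing and $\pi(1)(1-\pi(0))=e^{\epsilon/2}c$. Therefore $c\le q(1-p)\le e^{\epsilon/2}c$. In \eqref{eq:key}, use the lower bound when $U\ge V$ and the upper bound when $U<V$. This gives
\[
E\{p-q\mid (R_j)_{j\ne i}\}\ \ge\ \frac{\epsilon c}{2}\big(\alpha-e^{\epsilon/2}\beta\big)>0.
\]
Averaging over the other scores yields $\gamma(\epsilon)>0$.
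\end{proof}

\subsection*{Extension to other score functions}

Let $v(\mathcal G)$ be any real function of the scores of the members of $\mathcal G$. The examples in \cite{khalili} are their root mean square, minimum, and maximum. Let $\mathscr B_\epsilon$ now use the weights $e^{\epsilon v(\mathcal G)/2}$, let $\mathscr B$ choose uniformly among the maximizers of $v$, and define $W_i$ accordingly. Dividing $v$ by its sensitivity would only rescale $\epsilon$.

\begin{theorem}[{\cite[Theorem 6]{khalili}}]
Theorem \ref{thm:many} holds for these algorithms when condition (2) is replaced by
\[
E\{v(\mathcal G)\mid A_i=a,Y_i=1\}>E\{v(\mathcal G)\mid A_i=\neg a,Y_i=1\}\quad\text{for every $m$-element set }\mathcal G\ni i.
\]
\end{theorem}

\begin{proof}
Take $a=0$ and define $U,V,p,q$ as before. Let $q_{\mathcal G}$ be the probability of output $\mathcal G$ when $R_i=V$, and let $d_{\mathcal G}$ be the change in $v(\mathcal G)$ when $V$ is replaced by $U$. Sets that omit $i$ keep their weights, so $p(1-q)=\sum_{\mathcal G\ni i}e^{\epsilon d_{\mathcal G}/2}q_{\mathcal G}(1-p)$. Since $q=\sum_{\mathcal G\ni i}q_{\mathcal G}$, subtracting $q(1-p)$ gives
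\[
p-q\ \ge\ \frac{\epsilon}{2}\sum_{\mathcal G\ni i}d_{\mathcal G}\,q_{\mathcal G}(1-p).
\]
At $\epsilon=0$, each $q_{\mathcal G}(1-p)$ is a positive constant, and $E\{d_{\mathcal G}\}>0$ by hypothesis. By continuity, the sum has positive expectation for small $\epsilon>0$, and there $\gamma(\epsilon)>0$. As $\epsilon\to\infty$, the output becomes uniform on the maximizers of $v$, so $\gamma(\epsilon)\to\gamma_\infty<0$. Hence the continuous function $\gamma$ has a positive zero.
\end{proof}

\subsection*{Demographic parity}

Demographic parity is obtained by deleting $Y_i=1$ from the fairness metric. Our proofs use this event only to specify the distributions of $U$ and $V$. All the theorems above therefore remain true, with the same proofs, when $Y_i=1$ is deleted from both the metric and the hypotheses. In the case of Theorem \ref{thm:one}, this is \cite[Theorem 7]{khalili}.

\end{document}
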